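# Robust network design with several outsourcing prices: a sharp complexity threshold between budgeted and ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

A network operator that outsources part of its traffic pays an uncertain price times an uncertain demand. Pessoa and Poss (2015) proved that the resulting robust design problem is polynomial when a single price drives all outsourcing costs. They also proved that it is co$\mathcal{NP}$-hard for general prices on a specially constructed polytope. We ask what happens with many prices on the standard uncertainty sets, which intersect a box with an $\ell_p$-ball. In our model, prices and demands are positive, each demand responds linearly to its own price, and commodities may share traffic fluctuations. We find an explicit exponent $p^*\in(1,3/2]$ that depends only on the elasticity and on the relative sizes of the deviations. For fixed rational parameters, the problem can be solved to any accuracy in polynomial time if $p\ge p^*$, and it is strongly co$\mathcal{NP}$-hard if $p<p^*$. For $p=2$, we give an exact second-order cone reformulation of the outsourcing constraint that has linear size. For the budgeted set, $p=1$, the problem is co$\mathcal{NP}$-hard even without shared fluctuations.

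*Key words:* Robust optimization; Network design; Price elasticity; Hidden convexity; Computational complexity

## 1. Introduction

In robust network design with outsourcing, an operator installs capacities and decides which fraction of each commodity is handed to other carriers. Pessoa and Poss (2015) observed that the future price of this service is uncertain and negatively correlated with demand. The outsourcing bill is then quadratic in the uncertain parameters. With a single uncertain price, the bill is a product of two positive affine functions. Its logarithm is concave, which leads to a polynomial algorithm for convex uncertainty sets.

Prices in different regions or for different services need not move together, and the logarithm does not help with a sum of products. Pessoa and Poss prove that the problem with commodity dependent prices is strongly co$\mathcal{NP}$-hard. However, their reduction makes each price equal to the corresponding demand, so that the correlation is positive. It also encodes a stable set problem in the uncertainty set. It therefore leaves the following question open: *is the problem with many prices hard when demands decrease with prices and the uncertainty set is one of the standard ones?*

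The answer depends on the set. In the experiments of Pessoa and Poss, the budgeted polytope is the easiest set and the intersection of a ball and a box is the hardest. With many prices, we show that the first leads to a hard problem and the second to a compact conic program. These sets are the cases $p=1$ and $p=2$ of one family, and we locate the value of $p$ at which the complexity changes.

We are aware of three related lines of work. The first concerns robust constraints that are quadratic in the uncertainty. The semidefinite reformulation of Ben-Tal et al. (2002) is exact for one ellipsoid and is in general conservative for an intersection of ellipsoids. For a fixed number of products of positive affine functions over a polytope, the approximation scheme of Mittal and Schulz (2013) applies. The second concerns quadratic programs with suitable sign patterns, whose conic relaxations are exact (Zhang, 2000; Kim and Kojima, 2003). Our reformulation for $p=2$ applies that idea after a change of origin. The third concerns nonnegative bilinear forms over $\ell_p$-balls. Steinberg (2005) makes such problems concave by taking powers of the variables, see also Bhaskara and Vijayaraghavan (2011). For two balls with the same exponent, this requires $p\ge2$. Gautier et al. (2020) go beyond that range under a sufficient condition on the Birkhoff contraction ratio of the matrix. We use Steinberg's substitution, and show that in our model it works below $p=2$ with no condition on the pattern of the products. We also show that the problem becomes hard exactly where the substitution stops working. That proof builds gadgets from coexisting optima, in the spirit of the reduction of Sly (2010) for the hard-core model.

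For the model of Section 2, and with any number of prices, our contributions are the following.

- We define an explicit threshold $p^*\in(1,3/2]$. For fixed rational parameters and rational $p\geq 1$, the problem is solvable to any accuracy in polynomial time if $p\ge p^*$, and strongly co$\mathcal{NP}$-hard if $p<p^*$ (Theorems 2 and 3). The hard instances use traffic fluctuations shared by several commodities.
- For $p=2$, we reformulate the outsourcing constraint exactly, using one three-dimensional cone per price and one per commodity (Theorem 1).
- Without shared fluctuations, the problem remains co$\mathcal{NP}$-hard for the budgeted set, with parameter values taken from the experiments of Pessoa and Poss (Theorem 4). It remains so for every rational $1\le p<p^*$ if the norm may be weighted (Theorem 5).

Section 2 states the model and Section 3 gives the conic reformulation. Section 4 introduces the threshold and the algorithm, and Section 5 proves the matching hardness result. Section 6 treats unshared fluctuations, and Section 7 concludes.

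## 2. Mathematical formulation

Let $G=(V,A)$ be a directed graph with unit capacity costs $c_a\ge0$ and initial capacities $u_a\ge0$, and let $K$ be a set of commodities. The uncertain vector $\xi$ is indexed by $N=J\cup I$, where $J$ is a set of *price factors* and $I$ is a disjoint set of *traffic factors*. Commodity $k$ depends on one price factor $j(k)$ and one traffic factor $i(k)$. Its outsourcing price and its demand are

$$r^k(\xi)=\bar r^k\,(1+\beta\xi^{j(k)}),\qquad d^k(\xi)=\bar d^k\,(1-\alpha\xi^{j(k)})+\hat d^k\xi^{i(k)}, \tag{1}$$

where $\bar r^k,\bar d^k>0$ and $0\le\hat d^k\le\delta\bar d^k$. The price elasticity of demand is $-\alpha/\beta$. The model of Pessoa and Poss has $|J|=1$ and a separate traffic factor for each commodity. Shared traffic factors arise, for instance, when several services are sold to the same group of customers.

Throughout, $\alpha,\beta,\delta$ and $p$ are fixed rational numbers with

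$$\alpha\ge0,\qquad 0<\beta<1,\qquad \delta>0,\qquad \alpha+\delta<1,\qquad p\ge1 .$$

Prices and demands are then positive on the unit box. Given a rational budget $\Gamma>0$, the uncertainty set is

$$\Xi_p=\Big\{\xi\in[-1,1]^N \;\Big|\; \sum_{l\in N}|\xi^l|^p\le\Gamma\Big\}.$$

Thus $\Xi_1$ is the budgeted set of Bertsimas and Sim (2004), and $\Xi_2$ is the intersection of a ball and a box.

Let $\mathcal F$ be the polytope of pairs $(f,g)$ with entries in $[0,1]$ such that, for each $k$, $f^k$ is a flow of value $1-g^k$ from the source of $k$ to its destination. Here $g^k$ is the outsourced fraction. The problem is

$$(RND_p)\qquad \min\ \sum_{a\in A}c_ax_a+\theta$$

subject to $(f,g)\in\mathcal F$, $x\ge0$, and

$$\theta\ge\sum_{k\in K}r^k(\xi)d^k(\xi)g^k\qquad \xi\in\Xi_p, \tag{2}$$

$$\sum_{k\in K}d^k(\xi)f^k_a\le u_a+x_a\qquad a\in A,\ \xi\in\Xi_p. \tag{3}$$

Its decision version asks whether the optimal cost is at most a given rational number $\eta$.

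We denote by $\Theta(g)$ the maximum over $\Xi_p$ of the right-hand side of (2), and we set

$$W_j=\sum_{k:\,j(k)=j}\bar r^k\bar d^kg^k,\qquad H_k=\bar r^k\hat d^kg^k .$$

These quantities are nonnegative and linear in $g$. Finally, the bill for one unit of nominal demand, with price deviation $\pi$ and traffic deviation $\zeta$, is

$$F(\pi,\zeta)=(1+\beta\pi)(1-\alpha\pi+\delta\zeta).$$

On $[-1,1]^2$, the function $F$ is positive, concave in $\pi$, and affine and increasing in $\zeta$. Its logarithm is strictly concave, because the two factors form an injective affine map of $(\pi,\zeta)$.

## 3. Conic reformulation

In this section $p=2$. Constraints (3) are linear in $\xi$ and have a standard second-order cone reformulation (Ben-Tal et al., 2009). We show that (2) has one as well. Let $\gamma=\alpha/\beta$. In terms of the price levels $P_j=1+\beta\xi^j$, the right-hand side of (2) is

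$$\sum_{j\in J}W_j\big((1+\gamma)P_j-\gamma P_j^2\big)+\sum_{k\in K}H_kP_{j(k)}\xi^{i(k)}. \tag{4}$$

In these variables, every term that is not a square has a nonnegative coefficient, whatever the elasticity.

**Theorem 1.** *Let $p=2$ and $g\ge0$. Constraint (2) holds if and only if there are nonnegative numbers $\lambda,\mu_l,s_j,s'_j,w_k,w'_k$ such that, with $q_l=\lambda+\mu_l$,*

$$\begin{aligned}
&\theta\ge\Gamma\lambda+\sum_{l\in N}\mu_l+\sum_{j\in J}(s_j-q_j/\beta^2),\\
&4s_js'_j\ge\big((1+\gamma)W_j+2q_j/\beta^2\big)^2 && j\in J,\\
&4w_kw'_k\ge H_k^2 && k\in K,\\
&s'_j+\sum_{k:\,j(k)=j}w_k\le\gamma W_j+q_j/\beta^2 && j\in J,\\
&\sum_{k:\,i(k)=i}w'_k\le q_i && i\in I.
\end{aligned} \tag{5}$$

*Proof.* Consider variables $P_j,Z_k\in\mathbb R$ and $X_j,Y_i\ge0$, and write $Y_j=(X_j-2P_j+1)/\beta^2$ for $j\in J$. We claim that $\Theta(g)$ is the value of the conic program

$$\begin{aligned}
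\max\ &\sum_jW_j\big((1+\gamma)P_j-\gamma X_j\big)+\sum_kH_kZ_k\\
\text{s.t. }\ &P_j^2\le X_j,\qquad Z_k^2\le X_{j(k)}Y_{i(k)},\qquad Y_l\le1,\qquad \sum_{l\in N}Y_l\le\Gamma .
\end{aligned}\tag{6}$$

Each $\xi\in\Xi_2$ gives a feasible solution of value (4), namely $P_j=1+\beta\xi^j$, $X_j=P_j^2$, $Y_i=(\xi^i)^2$ and $Z_k=P_{j(k)}\xi^{i(k)}$. Conversely, given a feasible solution, put $\xi^j=(\sqrt{X_j}-1)/\beta$ and $\xi^i=\sqrt{Y_i}$. Since $P_j\le\sqrt{X_j}$, we have $(\xi^j)^2\le Y_j$, so $\xi\in\Xi_2$. The value of (4) at $\xi$ is the objective of (6) with $P_j$ raised to $\sqrt{X_j}$ and $Z_k$ raised to $\sqrt{X_{j(k)}Y_{i(k)}}$. These changes do not decrease the objective, which proves the claim.

Program (6) is strictly feasible: take $P_j=1$, $X_j=1+\epsilon$, $Y_i=\epsilon$ and $Z_k=0$ for a small $\epsilon>0$. Its dual therefore attains the value $\Theta(g)$. To write the dual, assign multipliers $\mu_l$ and $\lambda$ to the linear constraints. The conic constraints contribute the terms $s_j+s'_jX_j-s''_jP_j$ and $w_kX_{j(k)}+w'_kY_{i(k)}-w''_kZ_k$ to the Lagrangian, where $(s''_j)^2\le4s_js'_j$ and $(w''_k)^2\le4w_kw'_k$. The coefficients of $P_j$ and $Z_k$ must vanish, which gives the second and third lines of (5). The coefficients of $X_j$ and $Y_i$ must be nonpositive, which gives the last two lines. The constant term is the right-hand side of the first line. □

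Hence $(RND_2)$ is a second-order cone program of polynomial size. If the box is removed from $\Xi_2$, the same proof applies with $\mu=0$. For $|J|=1$, this replaces the matrix inequality used by Pessoa and Poss for the ball with $|K|+1$ three-dimensional cones.

## 4. Polynomial cases

We show in this section that the problem remains tractable for some exponents below 2. The relevant property belongs to a function of only two variables.

### 4.1 The threshold

For $\rho,\zeta\in[0,1]$ and $y\in[0,1]^2$, let

$$\Psi(\rho,\zeta)=\max_{|\pi|\le\rho}F(\pi,\zeta),\qquad \Phi_p(y)=\Psi\big(y_1^{1/p},y_2^{1/p}\big).$$

Thus $\Phi_p(y)$ is the largest unit bill when budgets $y_1$ and $y_2$ are spent on price and traffic. It is continuous and nondecreasing. For $\rho,\zeta\in(0,1]$, define

$$b=\beta-\alpha+\beta\delta\zeta,\qquad m=\max\{2\alpha\beta,\ |b|/\rho\}>0 .$$

We set $p^*=1+t^*$, where $t^*$ is the smallest $t\ge0$ such that

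$$t\,\Big(1+\frac{\beta b}{m}\Big)\big(2\alpha\beta+t\,(m-2\alpha\beta)\big)\ \ge\ \beta^2\delta\zeta\qquad\text{for all }\rho,\zeta\in(0,1]. \tag{7}$$

**Lemma 1.** *The threshold $p^*$ is well defined and satisfies $1<p^*\le3/2$. The function $\Phi_p$ is concave if and only if $p\ge p^*$.*

*Proof.* We have $F=1+\delta\zeta+b\pi-\alpha\beta\pi^2$, so the maximum defining $\Psi$ is attained at $\pi=b/m$. The partial derivatives

$$\Psi_\rho=\rho\,(m-2\alpha\beta),\qquad \Psi_\zeta=\delta(1+\beta\pi)$$

are locally Lipschitz on the open square. Hence $\Phi_p$ is concave if and only if its Hessian is negative semidefinite almost everywhere.

Let $t=p-1$. As a function of $y_1$, $\rho=y_1^{1/p}$ satisfies $\rho''=-t(\rho')^2/\rho$, and similarly for $\zeta$. The Hessian of $\Phi_p$ is therefore congruent to $\nabla^2\Psi-t\operatorname{diag}(\Psi_\rho/\rho,\Psi_\zeta/\zeta)$. In the regions $|b|>2\alpha\beta\rho$ and $|b|<2\alpha\beta\rho$, this matrix equals, respectively,

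$$\begin{pmatrix}-2\alpha\beta-t(m-2\alpha\beta)&\pm\beta\delta\\ \pm\beta\delta&-t\delta(1+\beta\pi)/\zeta\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&0\\0&\dfrac{\beta^2\delta^2}{2\alpha\beta}-\dfrac{t\delta(1+\beta\pi)}{\zeta}\end{pmatrix}.$$

In both regions it is negative semidefinite exactly when the inequality in (7) holds. By continuity in $(\rho,\zeta)$, the function $\Phi_p$ is concave if and only if $t$ satisfies (7).

The left-hand side of (7) is continuous and nondecreasing in $t$, and it vanishes at $t=0$. It only remains to check (7) at $t=1/2$, where the left-hand side equals $(1+\beta b/m)(2\alpha\beta+m)/4$.

- If $b\ge0$, then $m\ge b\ge\beta b$, so this quantity is at least $(2\alpha\beta+m+\beta b)/4\ge\beta(\alpha+b)/2$.
- If $b<0$, then $-\alpha<b$ and $m\ge2\alpha\beta>0$, so it is at least $(1+b/(2\alpha))\alpha\beta\ge\beta(\alpha+b)/2$.

Finally, $\beta(\alpha+b)/2=\beta^2(1+\delta\zeta)/2\ge\beta^2\delta\zeta$. □

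Condition (7) simplifies when the elasticity lies in $[-1,0]$, that is, when $\alpha\le\beta$. Substitute $m=b/\pi$ and divide by $\zeta$. For $t\le1$, the left-hand side is then nonincreasing in $\zeta$, while the range of $\pi$ grows with $\zeta$. So only $\zeta=1$ matters. With $b_1=\beta-\alpha+\beta\delta$, the condition becomes

$$t(1+\beta\pi)\Big(2\alpha\beta(1-t)+\frac{t\,b_1}{\pi}\Big)\ge\beta^2\delta\qquad\text{for all }\pi\in(0,1]\text{ with }2\alpha\beta\pi\le b_1 .$$

For $\alpha=0$, this gives

$$p^*=1+\sqrt{\frac{\beta\delta}{(1+\beta)(1+\delta)}}\,,$$

which tends to $3/2$ as $\beta,\delta\to1$. The bound in Lemma 1 is thus best possible. Table 1 gives the threshold for $\beta=\delta=1/2$, the values used by Pessoa and Poss on nine of their networks.

| Elasticity $-\alpha/\beta$ | $0$ | $-0.2$ | $-0.5$ | $-0.8$ |
|---|---|---|---|---|
| $p^*$ | $4/3$ | $\approx1.309$ | $\frac12\big(1+\sqrt{7/3}\big)\approx1.264$ | $\approx1.219$ |

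Table 1: The threshold for $\beta=\delta=1/2$.

### 4.2 Complexity of $(RND_p)$

We use the following consequence of the ellipsoid method (Grötschel et al., 1993, Section 4.3). Suppose that a convex function on a rational polytope has a known bound and can be evaluated within any $\epsilon>0$ in time polynomial in the input size and $\log(1/\epsilon)$. Then it can be minimized within $\epsilon$ in such time.

**Theorem 2.** *If $p\ge p^*$, a feasible solution of $(RND_p)$ whose cost is within $\epsilon$ of the optimum can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Fix $g\geq0$ and ignore the price factors with $W_j=0$. Let $\omega_{ji}$ be the sum of $H_k/(\delta W_j)$ over the commodities with $j(k)=j$ and $i(k)=i$. Then $\omega_{ji}\ge0$ and $\sum_i\omega_{ji}\le1$, and the right-hand side of (2) equals $\sum_jW_jF(\xi^j,\sum_i\omega_{ji}\xi^i)$.

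The set $\Xi_p$ is the union of the boxes $\{\xi\mid|\xi^l|\le y_l^{1/p},\ l\in N\}$, where $y$ ranges over

$$\mathcal Y=\Big\{y\in[0,1]^N\;\Big|\;\sum_ly_l\le\Gamma\Big\}.$$

On such a box, the bill is maximized by setting each traffic factor to its upper bound and then optimizing each price separately. Hence

$$\Theta(g)=\max_{y\in\mathcal Y}\ \sum_jW_j\,\Phi_p\Big(y_j,\ \Big(\sum_i\omega_{ji}\,y_i^{1/p}\Big)^{p}\Big). \tag{8}$$

The second argument of $\Phi_p$ lies in $[0,1]$ and is concave in $y$, by the reverse Minkowski inequality. Since $\Phi_p$ is nondecreasing and concave, (8) maximizes a concave function over a polytope. Thus $\Theta(g)$ can be evaluated to any accuracy in polynomial time. The same holds for the worst-case load of arc $a$,

$$\ell_a(f)=\max_{y\in\mathcal Y}\sum_kf^k_a\big(\bar d^k+\alpha\bar d^ky_{j(k)}^{1/p}+\hat d^ky_{i(k)}^{1/p}\big).$$

Both $\Theta$ and $\ell_a$ are convex, being maxima of linear functions. We can therefore minimize $\sum_ac_a\max\{0,\ell_a(f)-u_a\}+\Theta(g)$ over $\mathcal F$ within $\epsilon/2$. Sufficiently accurate upper estimates of $\ell_a(f)$ and $\Theta(g)$ then give feasible values of $x$ and $\theta$. □

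The proof applies to any nonempty rational polytope $\mathcal Y\subseteq[0,1]^N$. In particular, it covers weighted norms and additional regional budgets.

## 5. Hard cases

We now assume $p<p^*$. The first lemma reduces our task to proving that $\Theta(\mathbf 1)$ is hard to compute. All instances in Sections 5 and 6 use the network described in it.

**Lemma 2.** *Suppose that all commodities share a single arc, with $u_a=0$ and $c_a=4$, and that $\bar r^k=1$ for all $k$. Then the optimal cost is $\Theta(\mathbf 1)$.*

*Proof.* Outsourcing everything costs $\Theta(\mathbf 1)$. For any feasible solution, (3) at $\xi=0$ gives $x_a\ge\sum_k\bar d^k(1-g^k)$. Since $r^k(\xi)d^k(\xi)\le4\bar d^k$ on the box, we get $\Theta(g)\ge\Theta(\mathbf 1)-4x_a$. □

### 5.1 Coexisting worst cases

Let $\nu_1,\nu_2$ be positive integers and let $\lambda>0$. For $z=(\pi,\zeta)$ and $z'=(\pi',\zeta')$ in $[-1,1]^2$, define

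$$\tau(z)=\nu_1|\pi|^p+\nu_2|\zeta|^p,\qquad L(z)=F(z)-\lambda\tau(z),\qquad D(z,z')=\beta\delta(\pi-\pi')(\zeta-\zeta').$$

Let $L^*$ be the maximum of $L$ and let $M$ be its set of maximizers. Expanding $F$ gives

$$F(\pi,\zeta')+F(\pi',\zeta)=F(z)+F(z')-D(z,z'). \tag{9}$$

**Lemma 3.** *If $p<p^*$, then $\nu_1$, $\nu_2$ and $\lambda$ can be chosen so that the following hold.*

1. *The set $M=\{z^0,z^1,\dots\}$ is finite and has at least two points. Both coordinates increase strictly along this list, and the values $\tau_e=\tau(z^e)$ are distinct.*
2. *The number $\lambda$ and the coordinates of the points of $M$ are algebraic.*
3. *There is an integer $h\ge1$ such that $\operatorname{dist}(z,M)^h=O(L^*-L(z))$ on $[-1,1]^2$.*

*Proof.* First, we choose $\nu$. For $s\in[0,\nu_1+\nu_2]$, let

$$\varphi_\nu(s)=\max\{F(z)\mid\tau(z)\le s\}=\max\{\Phi_p(y)\mid\nu^Ty\le s\},$$

where $z\in[-1,1]^2$ and $y\in[0,1]^2$. We claim that

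$$\Phi_p(y)=\inf_\nu\varphi_\nu(\nu^Ty). \tag{10}$$

The inequality $\le$ is clear. For the converse, let $\kappa>\Phi_p(y)$. The compact set $C=\{y'\mid\Phi_p(y')\ge\kappa\}$ is convex, because $\log F$ is concave and $|\cdot|^p$ is convex. By monotonicity, $y\notin C+\mathbb R^2_+$. Hence some $\nu\ge0$ satisfies $\nu^Ty<\nu^Ty'$ for all $y'\in C$. By compactness, we may perturb and scale $\nu$ so that its entries are positive integers. Then $\varphi_\nu(\nu^Ty)<\kappa$, which proves (10).

By Lemma 1, $\Phi_p$ is not concave. So (10) shows that some $\varphi_\nu$ is not concave, and we fix this $\nu$.

Next, we choose $\lambda$. The function $\varphi_\nu$ is continuous and nondecreasing. Let $\bar s$ be a point where it lies strictly below its concave envelope, and let $\lambda$ be the slope of the envelope there. Then $\varphi_\nu(s)-\lambda s$ attains its maximum on both sides of $\bar s$, but not at $\bar s$. Since $\varphi_\nu$ is nondecreasing, this forces $\lambda>0$. The set of these maximizers is $\tau(M)$. Thus $\tau(M)$ is not an interval, and $M$ is disconnected.

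We show that $M$ is finite. Every point of $M$ has $\zeta\ge0$. Suppose first that $p>1$, so that $1<p<3/2$. At a point of $M$, optimality in $\zeta$ gives

$$\zeta=\min\Big\{1,\ \Big(\frac{\delta(1+\beta\pi)}{p\lambda\nu_2}\Big)^{1/(p-1)}\Big\}.$$

If $0<|\pi|<1$, optimality in $\pi$ gives

$$\beta-\alpha+\beta\delta\zeta-2\alpha\beta\pi-p\lambda\nu_1\operatorname{sgn}(\pi)|\pi|^{p-1}=0 .$$

Substitute either branch of the minimum for $\zeta$. The left-hand side is then analytic near every point of $[-1,1]\setminus\{0\}$, and its derivative tends to $-\infty$ as $\pi\to0$. It therefore has finitely many zeros, and $M$ is finite.

Suppose now that $p=1$. On $[-1,1]\times[0,1]$, the function $L$ is concave in $\pi$ and affine in $\zeta$. If a maximizer had $0<\zeta<1$, its whole vertical segment would lie in $M$. The intersections of $M$ with the lines $\zeta=0$ and $\zeta=1$ are convex, so $M$ would be connected. Hence $\zeta\in\{0,1\}$ on $M$. If $\alpha>0$, strict concavity in $\pi$ gives $|M|\le2$. If $\alpha=0$, then $M\subseteq[0,1]^2$, where $L$ is also affine in $\pi$, and the same argument gives $\pi\in\{0,1\}$ on $M$.

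So $M$ is finite, and $|M|\ge2$ because $M$ is disconnected. The condition that $\lambda>0$ and that $L$ has exactly this number of maximizers is a first-order condition on $\lambda$ with rational coefficients. By the Tarski–Seidenberg theorem, it has an algebraic solution, which we take as $\lambda$. The finitely many maximizers are then algebraic, which proves item 2.

For $z,z'\in M$, identity (9) gives $L(\pi,\zeta')+L(\pi',\zeta)=2L^*-D(z,z')$, so $D(z,z')\ge0$. Two distinct points of $M$ cannot share a coordinate, since $L$ is concave in each coordinate and the segment between them would lie in $M$. So $M$ is strictly ordered in both coordinates. Two points of $M$ with the same value $s$ of $\tau$ both maximize $F$ on the convex set $\{z\in[-1,1]^2\mid\tau(z)\le s\}$. They coincide because $\log F$ is strictly concave. This proves item 1.

Item 3 is the Łojasiewicz inequality for continuous semialgebraic functions with the same zeros on a compact set (Bochnak et al., 1998, Corollary 2.6.7). □

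The objects in Lemma 3 depend only on $\alpha,\beta,\delta$ and $p$, so they are constants in what follows. Being algebraic, $\lambda$, $L^*$ and the points of $M$ can be computed to polynomially many digits in polynomial time.

### 5.2 Reduction from minimum bisection

The reduction represents each vertex of a graph by a cluster of factors, which a worst-case scenario must place near a point of $M$. The budget controls how many clusters take each point. Two large clusters serve to exclude all points other than $z^0$ and $z^1$.

**Theorem 3.** *If $p<p^*$, the decision version of $(RND_p)$ is strongly co$\mathcal{NP}$-hard, even with a single arc and $\hat d^k=\delta\bar d^k$ for all $k$. Moreover, $(RND_p)$ has no fully polynomial approximation scheme unless $\mathcal P=\mathcal{NP}$.*

*Proof.* We are given a graph $G'=(V',E')$ with an even number $n$ of vertices, and an integer $0\le B\le n^2$. Deciding whether some set of $n/2$ vertices has at most $B$ edges leaving it is $\mathcal{NP}$-complete (Garey et al., 1976). We may assume that $n$ exceeds any given constant. Let $\epsilon=n^{-5h-4}$ and $D_0=D(z^0,z^1)>0$.

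We create a cluster of size $n_v=1$ for each $v\in V'$, and two more clusters $v_0$ and $v_1$ of sizes $n^3$ and $n^2$. Cluster $v$ has a set $J_v$ of $\nu_1n_v$ price factors and a set $I_v$ of $\nu_2n_v$ traffic factors. Define symmetric weights by $e_{vw}=1$ for $\{v,w\}\in E'$, by $e_{vv_0}=e_{vv_1}=n^3$ for $v\in V'$, and by $e_{vw}=0$ otherwise. Put

$$\Omega_{vw}=\epsilon\, e_{vw}\quad(v\ne w),\qquad \Omega_{vv}=n_v-\epsilon\sum_we_{vw}>0 .$$

Whenever $\Omega_{vw}>0$, each pair $(j,i)\in J_v\times I_w$ receives a commodity with these two factors and with nominal demand $\Omega_{vw}/(|J_v||I_w|)$. The budget $\Gamma$ is a multiple of $\epsilon^2/2$ in $[\Gamma_0,\Gamma_0+\epsilon^2]$, where

$$\Gamma_0=n^3\tau_0+n^2\tau_1+\tfrac n2(\tau_0+\tau_1).$$

Given $\xi\in\Xi_p$, replace its coordinates in each $J_v$ by their average $\pi_v$, and those in each $I_v$ by their average $\zeta_v$. By Jensen's inequality, the vector stays in $\Xi_p$ and the bill does not decrease. Write $z_v=(\pi_v,\zeta_v)$. By (9), the bill becomes

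$$\sum_{v,w}\Omega_{vw}F(\pi_v,\zeta_w)=\sum_vn_vF(z_v)-\epsilon\,\Pi(z),\qquad \Pi(z)=\sum_{\{v,w\}}e_{vw}D(z_v,z_w).$$

Therefore $\Theta(\mathbf 1)=U-\Delta$, where $U=L^*\sum_vn_v+\lambda\Gamma$ and

$$\Delta=\min\Big\{\sum_vn_v\big(L^*-L(z_v)\big)+\lambda\Big(\Gamma-\sum_vn_v\tau(z_v)\Big)+\epsilon\,\Pi(z)\Big\}. \tag{11}$$

The minimum is taken over $z_v\in[-1,1]^2$ with $\sum_vn_v\tau(z_v)\le\Gamma$, so the first two terms are nonnegative.

Suppose that the required bisection exists. Assign $z^0$ to one side and to $v_0$, and $z^1$ to the other side and to $v_1$. This uses budget $\Gamma_0$, and it gives

$$\Delta\le\lambda\epsilon^2+\epsilon D_0(n^4+B)\le\epsilon D_0\big(n^4+B+\tfrac14\big).$$

Conversely, suppose that $\Delta\le\epsilon D_0(n^4+B+\frac12)$, and let $z$ attain the minimum. Since $|\Pi(z)|=O(n^4)$, the first two terms of (11) are $O(\epsilon n^4)=O(n^{-5h})$. By Lemma 3, each $z_v$ is within $O(n^{-5})$ of a point $z'_v\in M$. The functions $\tau$ and $D$ are Lipschitz, so

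$$\sum_vn_v\tau(z'_v)=\Gamma_0+O(n^{-2}), \tag{12}$$

$$\Pi(z')\le D_0\big(n^4+B+\tfrac12\big)+O(n^{-1})<D_0(n^4+B+1). \tag{13}$$

The values $\tau_e$ are distinct constants. Comparing the terms of order $n^3$ in (12), and then those of order $n^2$, gives $z'_{v_0}=z^0$ and $z'_{v_1}=z^1$.

All terms of $\Pi(z')$ are nonnegative. The two terms joining a vertex $v\in V'$ to $v_0$ and $v_1$ sum to $n^3D_0$ if $z'_v\in\{z^0,z^1\}$. Otherwise they sum to at least $n^3(D_0+D(z^2,z^1))$, because $M$ is ordered. That case would contradict (13), since $B\le n^2$. So every vertex receives $z^0$ or $z^1$. By (12), exactly $n/2$ vertices receive each point. By (13), at most $B$ edges join the two classes.

Choose a multiple $\eta$ of $\epsilon^2$ strictly between $U-\epsilon D_0(n^4+B+\frac12)$ and $U-\epsilon D_0(n^4+B+\frac14)$. By Lemma 2, the optimal cost is at most $\eta$ if and only if the bisection does not exist. All numbers in the instance are polynomially bounded and have a polynomially bounded common denominator. Finally, the optimal cost is $O(n^3)$ and the two cases differ by at least $\epsilon D_0/4$. A fully polynomial approximation scheme would therefore distinguish them. □

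## 6. Commodity dependent factors

The instances of Theorem 3 encode a graph through shared factors. We suppose in this section that every commodity has its own price factor and its own traffic factor. The commodities then interact only through the budget. The budgeted set is nevertheless hard.

**Theorem 4.** *Let $p=1$, $\alpha=1/4$ and $\beta=\delta=1/2$. The decision version of $(RND_1)$ is co$\mathcal{NP}$-hard even if no two commodities share a factor.*

*Proof.* Let $q_1,\dots,q_n$ be positive integers with sum $T$, where $n$ is even. Deciding whether $n/2$ of them sum to $T/2$ is $\mathcal{NP}$-complete (Garey and Johnson, 1979, problem SP12). Define

$$\chi_k=\frac{q_k}{4T},\qquad \delta_k=\frac12-\frac{\chi_k}2-\frac{\chi_k^2}4,\qquad \lambda_k=\frac12-\frac{\chi_k}2-\frac{\chi_k^2}8,\qquad \Gamma=\frac n2+\frac18 .$$

Then $0<\delta_k\le1/2$ and $1/4<\lambda_k\le1/2$. Commodity $k$ has $\bar d^k=1/\lambda_k$ and $\hat d^k=\delta_k\bar d^k$. Its unit bill is

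$$F_k(\pi,\zeta)=1+\pi/4-\pi^2/8+\delta_k\zeta+\delta_k\pi\zeta/2 .$$

Taking absolute values does not decrease $F_k$, so we may assume $\pi,\zeta\in[0,1]$. Let $\Lambda_k=1+\lambda_k(\pi+\zeta)-F_k$. A direct expansion gives

$$\Lambda_k=(1-\zeta)\Big(\big(\lambda_k-\tfrac14\big)\pi+\frac{\pi^2}8\Big)+\zeta\,\frac{(\pi-\chi_k)^2}8\ \ge\ \frac{(\pi-\zeta\chi_k)^2+\zeta(1-\zeta)\chi_k^2}8. \tag{14}$$

We have $\Theta(\mathbf 1)=\sum_k1/\lambda_k+\Gamma-\Delta$, where $\Delta\ge0$ is the minimum, under the budget constraint, of

$$\sum_k\Lambda_k(\pi_k,\zeta_k)/\lambda_k+\Big(\Gamma-\sum_k(\pi_k+\zeta_k)\Big).$$

If a subset $S$ solves the partition problem, take $(\pi_k,\zeta_k)=(\chi_k,1)$ for $k\in S$ and $(0,0)$ otherwise. This gives $\Delta=0$.

If no subset does, then $|\sum_{k\in S}(1+\chi_k)-\Gamma|\ge1/(8T)$ for every $S$. Suppose that $\Delta\le1$ and consider a minimizer. By (14),

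$$|\pi_k-\zeta_k\chi_k|\le2\sqrt\Delta,\qquad \min\{\zeta_k,1-\zeta_k\}\le2\sqrt\Delta/\chi_k\le8T\sqrt\Delta .$$

Let $S=\{k\mid\zeta_k\ge1/2\}$. Then $\pi_k+\zeta_k$ is within $12T\sqrt\Delta$ of $1+\chi_k$ for $k\in S$, and within the same distance of $0$ for $k\notin S$. Hence $1/(8T)\le\Delta+12nT\sqrt\Delta\le13nT\sqrt\Delta$. In all cases, $\Delta\ge(104nT^2)^{-2}$.

The result follows from Lemma 2 with $\eta=\sum_k1/\lambda_k+\Gamma-(104nT^2)^{-2}$. □

Now allow a weighted budget $\sum_l\sigma_l|\xi^l|^p\le\Gamma$, with positive integer weights $\sigma_l$ given in the input. The threshold $p^*$ then remains exact without shared factors.

**Theorem 5.** *With a weighted budget, the conclusion of Theorem 2 holds for $p\ge p^*$. For $p<p^*$, the decision version is co$\mathcal{NP}$-hard even if no two commodities share a factor.*

*Proof.* The first statement was noted after Theorem 2. For the second, we reduce from the problem of splitting positive integers $q_1,\dots,q_n$, with sum $T$, into two parts of equal sum (Garey and Johnson, 1979). Let $\tau'<\tau''$ be the two smallest values of $\tau$ on $M$. Let $R=CT$ for a large integer constant $C$, and let $\epsilon=R^{-h(n+1)}$.

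For each $k$, create two commodities with nominal demands $R^k+q_k$ and $R^k$. A commodity with nominal demand $\bar d$ has deviation $\delta\bar d$, and its two factors have weights $\nu_1\bar d$ and $\nu_2\bar d$. Choose a rational $\Gamma\in[\Gamma_0,\Gamma_0+\epsilon^2]$, where $\Gamma_0=(\tau'+\tau'')(\sum_kR^k+T/2)$. As in (11), we have $\Theta(\mathbf 1)=U-\Delta$, where the nominal demands now play the role of the $n_v$ and $\Pi=0$.

Given a partition, assign the values $\tau'$ and $\tau''$ to each pair of commodities, in the order determined by the side of $q_k$. This uses budget $\Gamma_0$, so $\Delta\le\lambda\epsilon^2<\epsilon/2$.

Conversely, suppose that $\Delta\le\epsilon$. Round a minimizer to $M$ using Lemma 3, and let $\tau_{k1},\tau_{k2}$ be the values of $\tau$ obtained for pair $k$. Each point moves by $O(R^{-n-1})$, so

$$\sum_kR^k(\tau_{k1}+\tau_{k2}-\tau'-\tau'')+\sum_kq_k\Big(\tau_{k1}-\frac{\tau'+\tau''}2\Big)=O(1/R).$$

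The coefficients of the powers $R^k$ belong to a fixed finite set, and the second sum is $O(R/C)$. For large $C$, all these coefficients must vanish, since otherwise the highest nonzero term would dominate. Hence $\{\tau_{k1},\tau_{k2}\}=\{\tau',\tau''\}$ for every $k$. The second sum is then an integer multiple of $(\tau''-\tau')/2$, so it vanishes too, and it yields a partition.

Lemma 2 holds unchanged for weighted budgets, and any rational $\eta\in[U-\epsilon,U-\epsilon/2]$ separates the two cases. Both $\Gamma$ and $\eta$ can be chosen with polynomially many digits. □

## 7. Concluding remarks

In model (1), the complexity of robust network design with many outsourcing prices is decided by the concavity of the two-variable function $\Phi_p$. The single-price assumption of Pessoa and Poss can be dropped for the intersection of a ball and a box, which is also the set that gave the largest savings in their experiments. It cannot be dropped for the budgeted set unless $\mathcal P=\mathcal{NP}$.

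Three questions remain. We have not determined the threshold when the norm is unweighted and no traffic factor is shared; it may be smaller than $p^*$. We do not know whether a polynomial approximation scheme exists below $p^*$. Finally, our results are theoretical, and it would be useful to compare reformulation (5) with cutting plane algorithms on realistic networks.

## References

Ben-Tal, A., L. El Ghaoui, A. Nemirovski. 2009. *Robust Optimization*. Princeton University Press.

Ben-Tal, A., A. Nemirovski, C. Roos. 2002. Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization* **13**(2) 535–560.

Bertsimas, D., M. Sim. 2004. The price of robustness. *Operations Research* **52**(1) 35–53.

Bhaskara, A., A. Vijayaraghavan. 2011. Approximating matrix $p$-norms. *Proceedings of SODA 2011*. arXiv:1001.2613.

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

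Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.

Garey, M. R., D. S. Johnson, L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* **1**(3) 237–267.

Gautier, A., M. Hein, F. Tudisco. 2020. Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447.

Grötschel, M., L. Lovász, A. Schrijver. 1993. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kim, S., M. Kojima. 2003. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications* **26**(2) 143–154.

Mittal, S., A. S. Schulz. 2013. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming* **141** 103–120.

Pessoa, A. A., M. Poss. 2015. Robust network design with uncertain outsourcing cost. *INFORMS Journal on Computing* **27**(3) 507–524.

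Sly, A. 2010. Computational transition at the uniqueness threshold. *Proceedings of FOCS 2010* 287–296.

Steinberg, D. 2005. Computation of matrix norms with applications to robust optimization. Master's thesis, Technion.

Zhang, S. 2000. Quadratic maximization and semidefinite relaxation. *Mathematical Programming* **87**(3) 453–465.
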